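# What Pairwise Multi-label Classifiers Know About the Mode: A Sharp Threshold at 1/9

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated label ranking can have a subset 0/1 regret close to 1, a failure that has been attributed to its pairwise approach. This paper asks what pairwise probabilities reveal when no voting rule is imposed on them. How short can a list computed from them be, if it must contain every labelling of probability at least $q$? It is proved that the length can be bounded independently of the number $n$ of labels if and only if $q>1/9$. The threshold is found for marginals of every order $k$: it is $1/(k+1)^2$ for even $k$ and $1/((k+1)\cos\frac{\pi}{2k+2})^2$ for odd $k$. For $k\ge2$, the length at and above the threshold is determined up to constants, and its exponent in $n$ is determined asymptotically as $q\to0$. For pairs the exponent is found for every $q$. Finally, a randomized pairwise method is given whose regret is at most $1/4$. As $n$ grows, no method of any fixed order does better in the worst case.

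**Keywords:** Multi-label learning, Pairwise preference, List decoding, Loss minimization

## 1. Introduction

A multi-label classifier chooses one of $2^n$ combinations of $n$ labels. Transformation-based methods avoid estimating a distribution on so large a set by training classifiers that each involve only a few labels. Binary relevance uses one classifier per label. Calibrated label ranking (CLR) (Fürnkranz et al., 2008) adds one per pair of labels and combines them by voting.

Mello et al. (2022) proved that the worst-case subset 0/1 regret of CLR with weighted votes is at least $n/(n+1)$, and identified the pairwise approach as the cause. That approach consists of a source of information and a voting rule. The objective of this paper is to measure the information alone. It need not determine the most probable labelling, but it might confine it to a few candidates, which a more expensive model could then examine. The question is therefore: *how probable must a labelling be for the pairwise probabilities to place it on a list whose length does not depend on $n$?*

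A single distribution has at most $1/q$ labellings of probability at least $q$, but the list has to serve every distribution with the observed marginals. For binary relevance the answer is easily seen to be "more than $1/2$". For pairs it turns out to be "more than $1/9$", and the main result, Theorem 4, gives the answer for every order.

Earlier work mostly bounds the probability of one fixed event from low-order marginals. Linial and Nisan (1990) did this for unions, using Chebyshev polynomials. Benjamini et al. (2012), Peled et al. (2011) and Berend et al. (2024) studied the largest atom of a $k$-wise independent distribution. Together with the Sauer–Shelah lemma (Sauer, 1972), these bounds on atoms give lists of polynomial length. They give no threshold for bounded length, and Theorem 5 shows that the resulting exponent is asymptotically four times too large. The closest recovery problem is that of Meister and Valiant (2018). They approximately recover a binary vector from a few verified bits and from reports on $k$-tuples, more than a fraction $2^{-k}$ of which are correct. Their reports need not come from one joint distribution. Here they do, recovery is exact, and the threshold has order $k^{-2}$. To the best of my knowledge, this list problem has not been studied before.

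Section 2 defines the problem. Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Multi-label Learning

The probabilistic framework of Dembczyński et al. (2012) is used. A feature vector is fixed, and $\mathbf P$ denotes the conditional distribution of the labelling $\mathbf Y\in\mathcal Y=\{0,1\}^n$. Write $\mathbf P^{(i)}=\mathbf P(Y_i=1)$. The *sign* of label $i$ is $\chi_i(\mathbf y)=1-2y_i$, and a *literal* is one of the functions $\pm\chi_i$. As in Mello et al. (2022), the base classifiers are assumed to return exact probabilities.

### 2.1 Order and regret

Write $\mathbf P\sim_k\mathbf Q$ if the two distributions have the same marginal on every set of at most $k$ labels. Equivalently, they give the same expectation to every polynomial of degree at most $k$. A method $\mathbf h$, possibly randomized, has *order* $k$ if the law of its output depends only on these marginals. Its subset 0/1 regret is

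$$r_s(\mathbf h)=\max_{\mathbf y}\mathbf P(\mathbf y)-\mathbb E\,\mathbf P(\mathbf h),$$

where the expectation is over the randomness of the method.

### 2.2 Calibrated label ranking

The classifiers of CLR return the numbers $\mathbf P^{(i)}$ and $f(\mathbf P,i,j)=\mathbf P(Y_i=1\mid Y_i\ne Y_j)$. Any rule for combining them therefore has order 2. Conversely, call $\mathbf P$ *tie-free* if the numbers $\mathbf P^{(i)}$ are distinct. In that case

$$\mathbf P(Y_i\ne Y_j)=\frac{\mathbf P^{(i)}-\mathbf P^{(j)}}{2f(\mathbf P,i,j)-1},\tag{1}$$

so the classifiers of CLR carry exactly the same information as the pairwise marginals.

### 2.3 Candidate lists

For $0<q\le1$, define

$$\mathcal C_k(\mathbf P,q)=\{\mathbf y:\ \mathbf Q(\mathbf y)\ge q\text{ for some }\mathbf Q\sim_k\mathbf P\},\qquad N_k(n,q)=\max_{\mathbf P}|\mathcal C_k(\mathbf P,q)|.$$

The set $\mathcal C_k(\mathbf P,q)$ is the smallest list that a method of order $k$ can return if it may never omit a labelling of probability at least $q$.

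For $k=1$ and $q>1/2$, the only possible candidate is the prediction of binary relevance. For $q\le1/2$ one has $N_1(n,q)=2^n$, because a fair choice between any labelling and its complement has all marginals equal to $1/2$.

The upper bounds on lists rest on the following inequality. Let $\omega$ be a random index. For each of its values, let $\mathbf y^\omega\in\mathcal C_k(\mathbf P,q)$ and let $G_\omega$ be a polynomial of degree at most $k$ that is nonnegative on $\mathcal Y$. Then

$$q\,\mathbb E_\omega G_\omega(\mathbf y^\omega)\le\max_{\mathbf y\in\mathcal Y}\mathbb E_\omega G_\omega(\mathbf y).\tag{2}$$

Indeed, if $\mathbf Q$ witnesses that $\mathbf y^\omega$ is a candidate, then $qG_\omega(\mathbf y^\omega)\le\mathbb E_{\mathbf Q}G_\omega=\mathbb E_{\mathbf P}G_\omega$. Averaging over $\omega$ gives (2).

## 3. Theoretical insights

The number $1/9$ can be seen in a simple family of distributions. For a label $i$, draw a labelling as follows.

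| Probability | Label $i$ | Each other label, independently |
|---|---|---|
| $1/9$ | 1 | 0 |
| $2/3$ | 0 | 1 with probability $1/4$ |
| $2/9$ | 1 | 1 with probability $3/4$ |

Every label is present with probability $1/3$, and every pair with probability $1/6$. The pairwise probabilities thus say nothing about $i$. Yet for large $n$ the mode consists of label $i$ alone, and all other labellings have exponentially small probability.

More generally, let $D$ be a set of $d\ge1$ labels, with indicator vector $\mathbf y^D$, and let $q_d=(1+2\sqrt d)^{-2}$. The distribution $\hat{\mathbf P}_D$ returns $\mathbf y^D$ with probability $q_d$. Otherwise it draws $s\in\{-d,-d+2,\dots,d\}$ from a law with

$$\mathbb E s=\frac{\sqrt d}{2},\qquad\mathbb E s^2=\frac{d(1+\sqrt d)}2.\tag{3}$$

It then gives the labels in $D$ uniformly random signs with sum $s$, and gives the other labels independent signs with mean $s/(d+\sqrt d)$.

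**Proposition 1** *A law satisfying (3) exists. Under $\hat{\mathbf P}_D$, one has $\mathbb E\chi_i=\mathbb E\chi_i\chi_j=1/(1+2\sqrt d)$ for all $i\ne j$. Hence $N_2(n,q_d)\ge\binom nd$.*

**Proof** See Appendix A. ■

In the other direction, every long list will be shown to contain a tree of labellings. Let $[m]=\{1,\dots,m\}$. An *$(m,d)$-tree* in $S\subseteq\mathcal Y$ consists of a literal $\sigma_v$ for each word $v$ over $[m]$ of length $1,\dots,d$, and a leaf $\mathbf y^\omega\in S$ for each $\omega\in[m]^d$. For every proper prefix $p$ of $\omega$ and every $a\in[m]$, it is required that

$$\sigma_{pa}(\mathbf y^\omega)=\begin{cases}-1,&\text{if }pa\text{ is a prefix of }\omega,\\+1,&\text{otherwise.}\end{cases}$$

The leaves are necessarily distinct, and an $(m,0)$-tree is a single labelling. The tree is *centred* if there is a labelling $\mathbf c$ such that $\sigma_v(\mathbf y^\omega)=\sigma_v(\mathbf c)$ whenever $v$ and $\omega$ have different first letters.

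**Proposition 2** *For $0<q\le1$, $m\ge2$ and $d\ge1$ there is $\delta=\delta(q,m,d)>0$ with the following property. Suppose that $k\ge2$ and that $S\subseteq\mathcal C_k(\mathbf P,q)$ contains no centred $(m,d)$-tree. Then there are a labelling $\mathbf c$ and a set $W\subseteq S$ with $|W|\ge\delta|S|$ such that none of the sets $W_i=\{\mathbf y\in W:y_i\ne c_i\}$ contains an $(m,d-1)$-tree. Moreover, $|S|=O_{q,m,d}(n^{d-1})$.*

**Proof** See Appendix B. ■

This proposition adapts known combinatorial ideas. Balogh and Bollobás (2005) described the patterns that every large set system contains, and Bhaskar (2021) related polynomial growth to a rank defined by widely branching trees. The first step of the proof is the splitting argument of Malliaris and Shelah (2014).

A tree is useful because it supplies polynomials for (2). Choose $\omega$ uniformly, write $\omega|j$ for its prefix of length $j$, and put

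$$u_j=\frac1m\sum_{a\in[m]}\sigma_{(\omega|j-1)a},\qquad\xi_j=u_j-\sigma_{\omega|j}.$$

For fixed $\omega$ these are linear forms in the signs. At any fixed labelling, the $\xi_j$ are martingale differences in $\omega$:

$$\mathbb E[\xi_j\mid\omega_1,\dots,\omega_{j-1}]=0,\qquad\mathbb E[\xi_j^2\mid\omega_1,\dots,\omega_{j-1}]=1-u_j^2,\qquad|\xi_j|\le2.\tag{4}$$

At the leaf $\mathbf y^\omega$, however, they are all large:

$$u_j(\mathbf y^\omega)=1-2/m,\qquad\xi_j(\mathbf y^\omega)=2-2/m.\tag{5}$$

**Theorem 3** *Fix $0<q\le1$ and let $d=\lfloor(q^{-1/2}-1)^2/4\rfloor$. Then*

$$N_2(n,q)=\Theta_q(n^d).$$

*A list of length $O_q(n^d)$ containing $\mathcal C_2(\mathbf P,q)$ can be computed from the pairwise marginals in polynomial time.*

**Proof** See Appendix C. ■

The length is thus bounded for $q>1/9$. It becomes linear at $1/9$, quadratic at $1/(9+4\sqrt2)$, cubic at $1/(13+4\sqrt3)$ and quartic at $1/25$.

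To treat all orders, define

$$\tau_k=\begin{cases}\dfrac1{(k+1)^2},&\text{if }k\text{ is even},\\[2ex]\dfrac1{(k+1)^2\cos^2\frac{\pi}{2k+2}},&\text{if }k\text{ is odd}.\end{cases}$$

The first four values are $1/2$, $1/9$, $1/(8+4\sqrt2)$ and $1/25$.

**Theorem 4** *Let $k\ge2$. For all $n\ge1$ and $\tau_k\le q\le1$,*

$$N_k(n,q)=\Theta_k\!\left(\min\left\{n,\ \frac1{q-\tau_k}\right\}\right),$$

*where $1/0=\infty$ and the constants depend only on $k$. In particular, $N_k(n,q)$ is bounded in $n$ if and only if $q>\tau_k$.*

**Proof** See Appendix D. ■

For small $q$, marginals of order about $1/\sqrt q$ are therefore necessary and sufficient for a list of bounded length. At every order, the obstruction already occurs among labellings with a single positive label.

The constants have relatives elsewhere. The optimal margin for embedding the class of $n$ singletons in halfspaces tends to $1/3=\sqrt{\tau_2}$ (Forster et al., 2003). For $k=2t$, the polynomial used in the proof is the success probability of $t$ iterations of the search algorithm of Grover (1996). Those facts concern singletons, whereas Theorem 4 must control every large family of labellings.

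**Theorem 5** *Let $k=2t+\rho$ with $t\ge1$ and $\rho\in\{0,1\}$, and put*

$$\alpha_k(q)=\frac14\left(\frac{t!}{2^\rho q}\right)^{1/t}.$$

*For every $0<\eta<1$ there is $q_0>0$ such that, for each $0<q<q_0$ and all sufficiently large $n$,*

$$n^{(1-\eta)\alpha_k(q)}\le N_k(n,q)\le n^{(1+\eta)\alpha_k(q)}.$$

**Proof** See Appendix E. ■

For comparison, suppose that a candidate list shatters $v$ labels. Draw a uniform pattern on them, sample from a distribution witnessing a candidate with that pattern, and add the pattern modulo 2. This gives $k$-wise independent fair bits with an atom of mass at least $q$. The bound of Benjamini et al. (2012) for such bits reads $2^\rho\sum_{j\le t}\binom{v-\rho}{j}\le1/q$. The Sauer–Shelah lemma then yields the exponent $(4+o(1))\alpha_k(q)$.

The next theorem returns to the prediction of a single labelling.

**Theorem 6** *For $n\ge2$, there is a randomized method that reads the marginals of at most $9n$ pairs and has $r_s\le1/4$ on every distribution. For each fixed $k$, every method of order $k$ has worst-case regret at least $1/4-o(1)$ as $n\to\infty$. The lower bound becomes $1/2-o(1)$ if the method is deterministic or if $k=1$.*

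**Proof** See Appendix F. ■

Binary relevance has regret at most $1/2$ (Dembczyński et al., 2012). So neither pairwise information nor randomization improves the limiting worst case on its own. Together they halve it, and no higher fixed order adds anything.

**Corollary 7** *Consider tie-free distributions and arbitrary rules for combining the classifiers of CLR. If $(1+2\sqrt{d+1})^{-2}<q<(1+2\sqrt d)^{-2}$ for an integer $d\ge0$, the optimal worst-case list length is $\Theta_q(n^d)$. The optimal worst-case subset 0/1 regret of randomized rules tends to $1/4$.*

**Proof** The upper bounds follow from (1) and Theorems 3 and 6. Each lower bound uses a family of distributions with equal pairwise marginals. Mix every member with the same tie-free distribution, giving the latter weight $\epsilon$. The pairwise marginals remain equal, each probability changes by at most $\epsilon$, and the mixtures are tie-free for all but finitely many $\epsilon$. Take $\epsilon$ arbitrarily small. ■

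The restriction on ties is needed. If a distribution of full support is invariant under complementation, every classifier of CLR returns $1/2$, although any labelling may have probability close to $1/2$. Estimating $\mathbf P(Y_i\ne Y_j)$ for each pair as well removes the restriction.

## 4. Conclusion

The classifiers of CLR know much more about the mode than their weighted vote extracts. In the absence of ties, they confine all labellings of probability at least $q$ to a bounded list for each $q>1/9$, and they permit a regret of $1/4$. Below $1/9$ the limitation lies in the information itself, and no voting rule or calibration threshold can remove it.

Two questions remain open. The constants that come from Proposition 2 are large, and their best values are not determined here. For $k\ge3$, the exponent is found at and above $\tau_k$ and asymptotically as $q\to0$, but not for every intermediate $q$.

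## Appendix A. Proof of Proposition 1

Put $r=\sqrt d$ and $q=q_d$, so that $1-q=4r(1+r)q$.

For $d=1$, let $s=1$ with probability $3/4$. For $d\ge2$, consider two laws with mean $r/2$. The one supported on the neighbouring grid points has second moment at most $d/4+1$, and the one supported on $\pm d$ has second moment $d^2$. Since $d/4+1\le d(1+r)/2\le d^2$, a mixture of them satisfies (3).

Let $u=s/(r(1+r))$. Given $s$, a sign in $D$ has mean $s/d$, and a product of two distinct signs in $D$ has mean $(s^2-d)/(d(d-1))$. Therefore

$$\begin{aligned}
i\notin D:&\quad\mathbb E\chi_i=q+(1-q)\mathbb Eu=q+2rq,\\
i\in D:&\quad\mathbb E\chi_i=-q+(1-q)\mathbb Es/d=-q+2(1+r)q,\\
i,j\notin D:&\quad\mathbb E\chi_i\chi_j=q+(1-q)\mathbb Eu^2=q+2rq,\\
i\in D,\ j\notin D:&\quad\mathbb E\chi_i\chi_j=-q+(1-q)\mathbb E[us]/d=-q+2(1+r)q,\\
i,j\in D:&\quad\mathbb E\chi_i\chi_j=q+\frac{1-q}{2(1+r)}=q+2rq.
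\end{aligned}$$

All five equal $1/(1+2r)$. These moments determine the pairwise marginals, so the $\binom nd$ labellings $\mathbf y^D$ lie in one candidate list. ■

## Appendix B. Proof of Proposition 2

Assume that $S$ is nonempty. Put $\epsilon=m^{-2d-1}/4$, $h=\lfloor1/q\rfloor+1$ and $\delta=\epsilon^h/2$. Call a nonempty set $S'$ *pure* if there is a labelling $\mathbf c$ such that, for each $i$, at most $\epsilon|S'|$ members of $S'$ have $y_i\ne c_i$.

First, $S$ has a pure subset of size at least $\epsilon^h|S|$. Suppose not. A set that is not pure is split by some label into two parts, each containing more than a fraction $\epsilon$ of it. Starting from $S$, such splits can be repeated to depth $h$. This gives a $(2,h)$-tree in which sibling literals are negatives of each other. The polynomial

$$G_\omega=\Big(\sum_{j=1}^h\sigma_{\omega|j}\Big)^2$$

has mean $h$ over $\omega$ at every labelling, and it equals $h^2$ at $\mathbf y^\omega$. By (2), $qh\le1$, a contradiction.

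Let $S'$ be this pure subset and $\mathbf c$ its labelling. A *block* is an $(m,d-1)$-tree together with a marked label on which all its leaves differ from $\mathbf c$. Remove the leaves of blocks from $S'$, one block at a time, until the remaining set $W$ contains no block. Then no $W_i$ contains an $(m,d-1)$-tree, and it suffices to show that $|W|\ge|S'|/2$.

Suppose instead that the removed blocks cover more than half of $S'$. Each has $m^{d-1}$ leaves and uses at most $m^d$ labels, counting its literals and its marked label. By purity, for a fixed label, a uniformly chosen block has a leaf differing from $\mathbf c$ on that label with probability at most $2\epsilon m^{d-1}$.

Choose $m$ blocks independently. The probability that, for some $a\ne b$, a leaf of the $b$-th block differs from $\mathbf c$ on a label used by the $a$-th is at most

$$m^2\cdot m^d\cdot2\epsilon m^{d-1}=\tfrac12.$$

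Fix a choice for which this does not happen, and attach the blocks to a common root. Let $\sigma_a$ be the literal of the marked label of block $a$ that satisfies $\sigma_a(\mathbf c)=1$. The result is a centred $(m,d)$-tree, contrary to the hypothesis.

Finally, $\delta|S|\le|W|\le1+\sum_i|W_i|$. For $d=1$ all $W_i$ are empty. For $d>1$, induction gives $|W_i|=O_{q,m,d}(n^{d-2})$. In both cases $|S|=O_{q,m,d}(n^{d-1})$. ■

## Appendix C. Proof of Theorem 3

The lower bound is trivial for $d=0$. For $d\ge1$ it follows from Proposition 1, since $q\le q_d$.

For the upper bound, it will be shown that if $\mathcal C_2(\mathbf P,q)$ contains a centred $(2m,\ell)$-tree with $m\ge2$ and $\ell\ge1$, then

$$q\,(1-2/m)^2(1+2\sqrt\ell)^2\le1.\tag{6}$$

At each node, keep $m$ children whose literals have the same value at the centre $\mathbf c$. In the resulting centred $(m,\ell)$-tree, the sign $e_j=\sigma_{\omega|j}(\mathbf c)$ depends only on $\omega|j-1$. Define the linear form

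$$B=\frac1\ell\sum_{j=1}^\ell\mathbb E_\omega[e_j\sigma_{\omega|j}]=\frac1\ell\sum_{j=1}^\ell\mathbb E_\omega[e_ju_j].$$

At a leaf $\mathbf y^{\omega'}$, one has $e_j\sigma_{\omega|j}=1$ whenever $\omega_1\ne\omega_1'$. The first expression thus gives $B\ge1-2/m$ at every leaf. The second expression and Jensen's inequality give $B^2\le\frac1\ell\sum_j\mathbb E_\omega u_j^2$ at every labelling. Now let

$$G_\omega=\Big(B+\frac1{\sqrt\ell}\sum_{j=1}^\ell\xi_j\Big)^2.$$

By (4),

$$\mathbb E_\omega G_\omega=B^2+\frac1\ell\sum_j\mathbb E_\omega(1-u_j^2)\le1.$$

By (5), $G_\omega(\mathbf y^\omega)\ge(1-2/m)^2(1+2\sqrt\ell)^2$. Hence (2) implies (6).

For $\ell=d+1$ one has $q(1+2\sqrt\ell)^2>1$, so (6) fails for some $m$ depending only on $q$. Proposition 2 gives $N_2(n,q)=O_q(n^d)$.

For the algorithm, let $\chi$ be the column vector of signs, and put

$$\mathcal C^+=\{\mathbf y:\ \mathbb E_{\mathbf P}[\chi\chi^\top]-q\,\chi(\mathbf y)\chi(\mathbf y)^\top\text{ is positive semidefinite}\}.$$

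Membership says exactly that $qG(\mathbf y)\le\mathbb E_{\mathbf P}G$ whenever $G$ is the square of a linear form in the signs. Thus $\mathcal C^+\supseteq\mathcal C_2(\mathbf P,q)$. Only such squares were used above and in Appendix B, so $|\mathcal C^+|=O_q(n^d)$.

A prefix of a member of $\mathcal C^+$ passes the same test on the corresponding principal submatrix, and the same bound holds for the number of passing prefixes of each length. Extending prefixes one label at a time, in the manner of Goldreich and Levin (1989), finds $\mathcal C^+$ with $O_q(n^{d+1})$ tests of positive semidefiniteness. ■

## Appendix D. Proof of Theorem 4

**The polynomials.** This step applies to all $k\ge1$. Put $K=k+1$. Let $\kappa=2$ for even $k$ and $\kappa=1+\cos(\pi/K)$ for odd $k$. With $T_K$ the Chebyshev polynomial, defined by $T_K(\cos\phi)=\cos K\phi$, let

$$F(\theta)=\frac{1-T_K(1-\kappa\theta)}2.$$

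Then $0\le F\le1$ on $[0,1]$, $F(0)=0$, $F(1)=1$ and $F'(0)=\kappa K^2/2=1/\tau_k$. Hence $U(\theta)=(F(\theta)-\theta)/(\theta(1-\theta))$ is a polynomial of degree $k-1$, and

$$g_k(\theta,x)=1+(x-\theta)U(\theta)\tag{7}$$

has total degree $k$. It is nonnegative on $[0,1]\times\{0,1\}$, because

$$g_k(\theta,1)=\frac{F(\theta)}\theta,\qquad g_k(\theta,0)=\frac{1-F(\theta)}{1-\theta}.$$

In particular, $g_k(0,1)=1/\tau_k$.

**Upper bound.** Let $k\ge2$. There is $m=m(k)$ such that no list $\mathcal C_k(\mathbf P,\tau_k)$ contains a centred $(m,2)$-tree. For $k=2$ this follows from (6), since $(1+2\sqrt2)^2>9$. For $k\ge3$, given such a tree, take

$$G_\omega=g_1\Big(\frac{1-u_1}2,\frac{1-\sigma_{\omega|1}}2\Big)\,g_{k-1}\Big(\frac{1-u_2}2,\frac{1-\sigma_{\omega|2}}2\Big).$$

Averaging first over $\omega_2$ and then over $\omega_1$ gives $\mathbb E_\omega G_\omega=1$, by (7). Also

$$G_\omega(\mathbf y^\omega)=g_1(1/m,1)\,g_{k-1}(1/m,1)\longrightarrow2/\tau_{k-1}\qquad(m\to\infty).$$

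For odd $k\ge3$ this limit is $2k^2$, and for even $k\ge4$ it is $k^2(1+\cos(\pi/k))$. In both cases it exceeds $(k+1)^2\ge1/\tau_k$, which contradicts (2) for large $m$.

Let $q\ge\tau_k$, and apply Proposition 2, with parameters $(\tau_k,m,2)$, to $S=\mathcal C_k(\mathbf P,q)\subseteq\mathcal C_k(\mathbf P,\tau_k)$. It gives $|S|=O_k(n)$. It also gives $\mathbf c$ and $W$, with $|S|=O_k(|W|)$, such that no $W_i$ contains an $(m,1)$-tree. A second application shows that $|W_i|\le C$ for all $i$, where $C$ depends only on $k$.

Put $V=W\setminus\{\mathbf c\}$. If $V$ is empty, then $|S|=O_k(1)$. Otherwise, for each $\mathbf v\in V$ choose a label $i(\mathbf v)$ on which $\mathbf v$ differs from $\mathbf c$. Let $x_{\mathbf v}(\mathbf y)$ be the indicator that $\mathbf y$ differs from $\mathbf c$ on that label, and set

$$\theta=\frac1{|V|}\sum_{\mathbf v\in V}x_{\mathbf v},\qquad G_{\mathbf v}=g_k(\theta,x_{\mathbf v}).$$

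By (7), the average of the $G_{\mathbf v}$ is identically 1. Moreover,

$$\frac1{|V|}\sum_{\mathbf v\in V}\theta(\mathbf v)=\frac1{|V|^2}\sum_{\mathbf v\in V}|W_{i(\mathbf v)}|\le\frac C{|V|}.$$

Let $L$ be a Lipschitz constant of $g_k(\cdot,1)$ on $[0,1]$. Then $G_{\mathbf v}(\mathbf v)\ge1/\tau_k-L\theta(\mathbf v)$, and (2) gives

$$\frac{LC}{|V|}\ge\frac1{\tau_k}-\frac1q\ge q-\tau_k.$$

Thus $|S|=O_k(1/(q-\tau_k))$, as required.

**Lower bound.** The following identity for divided differences will be used. For nodes $b_0<\dots<b_k$ and $\lambda_j=\prod_{l\ne j}|b_j-b_l|^{-1}$,

$$\sum_{j=0}^k(-1)^j\lambda_j\varphi(b_j)=0\qquad\text{for every polynomial }\varphi\text{ of degree less than }k.\tag{8}$$

For $0\le j\le k$, put $a_j=(1-\cos(j\pi/K))/\kappa$. Put $x_j=1$ for even $j$ and $x_j=0$ for odd $j$. Then $a_0=0$, and $a_k=1$ if $k$ is odd. All other nodes lie in $(0,1)$ and are called *interior*. The number $x_j-a_j$ is nonzero and has sign $(-1)^j$. Furthermore,

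$$g_k(a_j,x_j)=0\qquad(1\le j\le k).$$

At interior nodes this holds because $F(a_j)=1-x_j$. At $a_k=1$, for odd $k$, it holds because $g_k(1,0)=F'(1)=0$.

For $b$ near $a=(a_0,\dots,a_k)$, let $\pi(b)$ be the probability vector with $\pi_j$ proportional to $\lambda_j/|x_j-b_j|$. It is smooth in $b$, and (8) gives

$$\sum_j\pi_j(b)(x_j-b_j)\varphi(b_j)=0\qquad(\deg\varphi<k).\tag{9}$$

Taking $\varphi=U$ shows that $\sum_j\pi_j(b)g_k(b_j,x_j)=1$. Hence $\pi_0(a)=\tau_k$, and $\pi_0(b)\le\tau_k$ when only interior nodes are moved. The partial derivatives of $\pi_0$ in the interior nodes therefore vanish at $a$.

Next move all nodes inwards, to $b_j=\epsilon+(1-2\epsilon)a_j$. The ratios $\lambda_j/\lambda_0$ do not change. With $r_j=|x_j-a_j|\in(0,1]$,

$$\frac1{\pi_0(b)}=\sum_j\frac{\lambda_j}{\lambda_0}\cdot\frac{1-\epsilon}{\epsilon+(1-2\epsilon)r_j}.$$

The derivative at $\epsilon=0$ is $\sum_j(\lambda_j/\lambda_0)(r_j-1)/r_j^2$. It is negative, since $r_1=a_1<1$ for $k\ge2$.

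Take $\epsilon=1/M$ for a large integer $M$, and round the interior nodes to the nearest multiples of $1/M$. Since their partial derivatives vanish at $a$, rounding changes $\pi_0$ by $O(M^{-2})$. Consequently there are $\beta>0$ and $M_0>k$, depending only on $k$, such that for every $M\ge M_0$ all nodes are multiples of $1/M$, $b_0=1/M$, and

$$\pi_0(b)\ge\tau_k+\beta/M.$$

For $i\in[M]$, define $\mathbf P_i$ on $M$ labels as follows. Draw $j$ from $\pi(b)$. Then choose uniformly a labelling with exactly $w=Mb_j$ ones and with $Y_i=x_j$. The outcome $j=0$ gives the labelling whose only positive label is $i$.

It remains to compare the marginals. Let $A$ be a set of $\ell$ labels, where $1\le\ell\le k$, and write $(w)_\ell$ for the falling factorial. Given $j$, all labels in $A$ are positive with probability

$$\frac{x_j(w-1)_{\ell-1}}{(M-1)_{\ell-1}}\quad\text{if }i\in A,\qquad\frac{(w)_\ell-x_j\,\ell\,(w-1)_{\ell-1}}{(M-1)_\ell}\quad\text{if }i\notin A.$$

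In both expressions the coefficient of $x_j$ is a polynomial in $b_j$ of degree less than $k$. By (9), replacing $x_j$ with $b_j=w/M$ does not change the average over $j$. After this replacement both expressions equal $(w)_\ell/(M)_\ell$, which does not depend on $i$. Thus $\mathbf P_1\sim_k\dots\sim_k\mathbf P_M$.

Adding labels that are always zero gives $N_k(n,\tau_k+\beta/M)\ge M$ for $M_0\le M\le n$. Choose $M=\lfloor\min\{n,\beta/(q-\tau_k)\}\rfloor$. If this is less than $M_0$, the bound $N_k(n,q)\ge1$ suffices.

The last assertion of the theorem follows because $N_k(n,q)$ is nonincreasing in $q$. ■

## Appendix E. Proof of Theorem 5

**Upper bound.** Suppose that $\mathcal C_k(\mathbf P,q)$ contains a $(d,d)$-tree. Let $H_{s,l}$ be the elementary symmetric polynomial of degree $s$ in $\xi_1,\dots,\xi_l$. Then $H_{0,l}=1$, and for $s\ge1$,

$$H_{s,l}=\sum_{j\le l}\xi_jH_{s-1,j-1}$$

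is a sum of martingale differences. Fix a labelling and take norms with respect to $\omega$. By (4) and induction,

$$\|H_{s,l}\|_2^2\le\sum_{j\le l}\binom{j-1}{s-1}=\binom ls.$$

The inequality of Burkholder (1966), combined with Minkowski's inequality, gives $\|\sum_jX_j\|_4^2\le C\sum_j\|X_j\|_4^2$ for martingale differences $X_j$, with $C$ an absolute constant. Induction therefore also gives $\|H_{s,l}\|_4^2\le(4Cd)^s$.

Put $Z=\frac1{2d}\sum_j\xi_j$, so that $|Z|\le1$ and $\|Z\|_2\le1/(2\sqrt d)$. The polynomial $G_\omega=H_{t,d}^2(1+\rho Z)$ is nonnegative and has degree at most $k$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\omega G_\omega\le\binom dt+\|H_{t,d}\|_4^2\,\|Z\|_2=\binom dt+O_k(d^{t-1/2}).$$

By (5), $G_\omega(\mathbf y^\omega)=(1+o(1))\,2^\rho4^t\binom dt^2$ as $d\to\infty$. Hence (2) yields

$$q\le(1+o(1))\frac{t!}{2^\rho(4d)^t}.$$

For small $q$ this fails at $d=\lceil(1+\eta/2)\alpha_k(q)\rceil$. Proposition 2 then gives $N_k(n,q)=O_{q,d}(n^{d-1})$, which proves the upper bound.

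**Lower bound.** Fix $0<\gamma<t!$, choose $a\in(0,1)$ with $\gamma<t!(1-a^2)^t$, and put $q'=\gamma/(4d)^t$. Define a reference law for a pair $(u,s)$ as follows. The variable $u$ is uniform on $[-a,a]$ and, given $u$, the variable $s$ is a sum of $d$ independent signs with mean $u$. Let $\Omega_d=[-a,a]\times\{-d,-d+2,\dots,d\}$.

It is claimed that, for large $d$, the functional

$$\Lambda(p)=\mathbb E\,p(u,s)-q'\,p(1,-d)$$

is nonnegative on every polynomial $p$ of total degree at most $2t$ that is nonnegative on $\Omega_d$.

Suppose that counterexamples $p_d$ exist for infinitely many $d$. Express them in the variables $u$ and $w=(du-s)/\sqrt d$, and scale their coefficient vectors to unit length. A subsequence converges to a nonzero polynomial $p(u,w)$. For each $u\in[-a,a]$, the admissible values of $w$ form a grid of spacing $2/\sqrt d$ whose ends tend to $\pm\infty$. So $p\ge0$ on $[-a,a]\times\mathbb R$.

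The moments of $(u,w)$ converge to those of $(u,\sqrt{1-u^2}\,g)$, where $g$ is an independent standard Gaussian. The point $(u,s)=(1,-d)$ has $w=2\sqrt d$. Thus $q'p_d$ at that point tends to $\gamma b$, where $b$ is the coefficient of $w^{2t}$ in $p$. Consequently

$$0<\mathbb E\,p(u,\sqrt{1-u^2}\,g)\le\gamma b,\tag{10}$$

and in particular $b>0$. For fixed $u$, the nonnegative polynomial $p(u,\cdot)$ equals $b|\varphi|^2$ for some monic complex polynomial $\varphi$ of degree $t$. Expansion in Hermite polynomials gives $\mathbb E|\varphi(\sqrt v\,g)|^2\ge t!\,v^t$ for $v>0$. The expectation in (10) is therefore at least $b\,t!(1-a^2)^t>\gamma b$. This contradiction proves the claim.

The convex cone generated by evaluations at points of $\Omega_d$ is closed, because $\Omega_d$ is compact and each evaluation sends the constant 1 to 1. By separation, $\Lambda$ is integration against a nonnegative measure on $\Omega_d$. Adding mass $q'$ at $(1,-d)$ gives a probability law with the same moments as the reference law up to degree $2t$.

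For a set $D$ of $d$ labels, draw $(u,s)$ from this new law. Give the labels in $D$ uniformly random signs with sum $s$, and give the others independent signs with mean $u$. Then $\mathbf y^D$ has probability at least $q'$. For $|A|\le2t$, the conditional mean of $\prod_{i\in A}\chi_i$ is $u^{|A\setminus D|}$ times a normalized Krawtchouk polynomial in $s$ of degree $|A\cap D|$. Its expectation is therefore the same as under the reference law, namely $\mathbb Eu^{|A|}$. This does not depend on $D$.

If $\rho=1$, also complement the whole labelling with probability $1/2$. All moments of the signs of odd degree become zero, and those of even degree are unchanged. In both cases, for large $d$,

$$N_k\Big(n,\frac{\gamma}{2^\rho(4d)^t}\Big)\ge\binom nd.$$

Taking $\gamma=(1-\eta/2)^t\,t!$ and $d=\lfloor(1-\eta/2)\alpha_k(q)\rfloor$ completes the proof. ■

## Appendix F. Proof of Theorem 6

**The method.** Among any four distinct prefixes of the same length, one of probability at most $1/4$ can be identified from the marginals of three pairs. To see this, choose at most three labels on which the four prefixes have distinct patterns. If two labels suffice, take the least probable pattern.

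Otherwise the patterns are four points of $\{0,1\}^3$. If $a$ of them have even parity, exactly $a$ of the remaining four points have odd parity. The patterns can therefore be matched with the remaining points so that partners have opposite parity. The indicator of a matched pair has degree at most 2, since the cubic terms cancel. Its probability is thus determined by the pairwise marginals. The four matched pairs are disjoint, so one of them has probability at most $1/4$.

Process the labels in order, keeping at most three prefixes. At each step, extend them in both ways and use the test above to discard prefixes until at most three remain. This reads at most $9(n-1)$ pairs. Every labelling of probability greater than $1/4$ survives.

Choose two labels that distinguish the survivors, and let $b(\mathbf y)$ be the probability of the pattern of survivor $\mathbf y$ on them. Then $\mathbf P(\mathbf y)\le b(\mathbf y)$ and $\sum b(\mathbf y)\le1$. Return each survivor having $b(\mathbf y)>1/4$ with probability $1-1/(4b(\mathbf y))$, and assign the remaining probability arbitrarily. This is possible: if there are $h$ such survivors, the Cauchy–Schwarz inequality gives

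$$\sum\Big(1-\frac1{4b(\mathbf y)}\Big)\le h-\frac{h^2}4\le1.$$

Let $\mathbf y^*$ be a mode. If $\mathbf P(\mathbf y^*)\le1/4$, the regret is at most $1/4$. Otherwise $\mathbf y^*$ survives, and the regret is at most $\mathbf P(\mathbf y^*)/(4b(\mathbf y^*))\le1/4$.

**Lower bounds.** Fix $k$ and $\eta>0$, and apply (8) with $k+2$ nodes $0=b_0<b_1<\dots<b_{k+1}<1$. Normalizing the weights of the even and the odd nodes gives two laws $\nu_0$ and $\nu_1$ with equal moments up to degree $k$. As $b_1\to0$ with the other nodes fixed, $\lambda_0\to\infty$ while the other even weights stay bounded. Fix $b_1$ so that $\nu_0(\{0\})\ge1-\eta$.

Let $\mathbf B_e$, for $e\in\{0,1\}$, draw $\theta$ from $\nu_e$ and then make each label positive independently with probability $\theta$. Let $\bar{\mathbf B}_e$ be the law of the complemented labelling. Since $\mathbf B_0\sim_k\mathbf B_1$,

$$\mathbf P=\tfrac12(\mathbf B_0+\bar{\mathbf B}_1)\ \sim_k\ \mathbf Q=\tfrac12(\mathbf B_1+\bar{\mathbf B}_0).$$

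The all-zero labelling under $\mathbf P$ and the all-one labelling under $\mathbf Q$ each have probability between $(1-\eta)/2$ and $1/2+o(1)$. Every other value of $\mathbf P$ or $\mathbf Q$ tends to zero uniformly as $n\to\infty$.

A method of order $k$ has the same output law on $\mathbf P$ and $\mathbf Q$. Since $\max_{\mathbf y}(\mathbf P(\mathbf y)+\mathbf Q(\mathbf y))/2\le1/4+o(1)$, its average regret on the two is at least $1/4-\eta/2-o(1)$. The output of a deterministic method has probability $o(1)$ under one of them, where its regret is at least $(1-\eta)/2-o(1)$. Both bounds follow because $\eta$ is arbitrary.

Finally, let $k=1$. Choose $\mathbf y$ uniformly, and put mass $1/2$ on each of $\mathbf y$ and its complement. The marginals do not depend on $\mathbf y$, so every method of order 1 has average regret $1/2-2^{-n}$. ■
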